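# Discrete-Smoothness in Metrical Task Systems with Predicted Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Azar, Panigrahi, and Touitou (2023) proposed *discrete-smoothness* as a problem-independent guarantee for online algorithms with a predicted solution. The worst-case ratio should be paid only on the part of the optimum that the prediction misses, and the number of false positives should govern the ratio on the rest. They obtained this for two covering problems, using specially designed algorithms.

We determine the best such guarantee that a black-box reduction can give for all metrical task systems, when the prediction is a set of steps between states. Suppose that a system has a strictly $f$-competitive algorithm from every start state, and let $L=\log(2+s_\Delta)$, where $s_\Delta$ is the unknown number of false positives. We give a randomized algorithm with ratio $O(L^2)$ on the predicted part of the optimum and $O(fL)$ on the rest. The second ratio drops to $O(f)$ when tasks can be restricted to balls, as in $n$-state task systems, convex body chasing, and small set chasing. Matching lower bounds show that none of these ratios can be improved in general. The results are for oblivious adversaries, and we make no claim about running time.

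## 1 Introduction

An online algorithm with predictions should be nearly optimal when the predictions are right (*consistency*) and keep its worst-case ratio when they are wrong (*robustness*). Between these extremes it should degrade gradually (*smoothness*). For metrical task systems, the first two properties need no insight into the problem at hand: one alternates between the predictor and any competitive algorithm [1]. This combination, however, judges the predictor as a whole. A few expensive mistakes can reduce its guarantee to the worst-case ratio on the entire input, even if the predictor identified almost all of the optimum.

Azar, Panigrahi, and Touitou [3] formulated a guarantee without this defect. Regard a solution OPT and a prediction $S$ as sets of items. Let $\mathrm{OPT}|_S$ and $\mathrm{OPT}|_{\overline S}$ be the costs of $\mathrm{OPT}\cap S$ and $\mathrm{OPT}\setminus S$, and let $s_\Delta=|S\setminus \mathrm{OPT}|$. If $f(n)$ is the competitive ratio on instances of size $n$, an algorithm is *discrete-smooth* when every solution OPT satisfies

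$$\mathrm{ALG}\le O(f(s_\Delta))\cdot \mathrm{OPT}|_S+O(f(n))\cdot \mathrm{OPT}|_{\overline S}.\tag{1}$$

They gave such algorithms for facility location and set cover, and proposed the property as a general companion to consistency and robustness. Their method splits the requests of a covering problem between two algorithms. Each of these must satisfy a strong condition, Lagrangian subset-competitiveness, which is verified problem by problem. This leaves open whether discrete-smoothness, like the other two properties, follows from competitiveness alone.

We answer this question for metrical task systems [6], where the items of a solution are its steps. The answer is yes up to one factor of $\log s_\Delta$ in the second term, with a first coefficient of $O(\log^2 s_\Delta)$ for every system. The extra factor is necessary for some systems. It disappears when the given algorithm stays close to its starting point.

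### 1.1 Our Results

**Metrical Task Systems with Predicted Steps.** A metrical task system (MTS) consists of a metric space $(X,d)$, possibly infinite, and a family of tasks $c:X\to[0,\infty]$, each finite somewhere. An input is a start state $x_0$ and any sequence $c_1,\dots,c_T$ from the family. After seeing $c_t$, the algorithm chooses $x_t$ and pays $d(x_{t-1},x_t)+c_t(x_t)$. A *set request* is a task that is zero on a given set and infinite elsewhere. Paging, $k$-server, and convex body chasing are all task systems.

A *step* is a triple $(t,u,v)$, and its cost is $d(u,v)+c_t(v)$. A solution is identified with its $T$ steps. Together with $c_t$, the algorithm receives a finite, possibly empty, set $S_t$ of predicted steps for time $t$. We put $S=\bigcup_t S_t$. A predicted *trajectory* $(\hat x_t)$, as in [1], is the case $S_t=\{(t,\hat x_{t-1},\hat x_t)\}$. There, $s_\Delta$ is at most twice the number of wrongly predicted states. Tasks and predictions are chosen obliviously.

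For $1\le\rho\le f$, an *$(f,\rho)$-algorithm* is a possibly randomized online algorithm, without predictions, that satisfies the following from every start state and on every input with optimum $W$:

- its expected cost is at most $fW$;
- its expected final distance from the start state is at most $\rho W$.

Every strictly $f$-competitive algorithm is an $(f,f)$-algorithm. Throughout, $L=\log(2+s_\Delta)$, and $O(\cdot)$ hides only absolute constants.

**Theorem 1.1.** *Every MTS with an $(f,\rho)$-algorithm has a randomized algorithm with predicted steps that satisfies, for every solution* OPT,

$$\mathbb E[\mathrm{ALG}]\le O(L^2)\cdot \mathrm{OPT}|_S+O(f+\rho L)\cdot \mathrm{OPT}|_{\overline S}.\tag{2}$$

*It also satisfies $\mathbb E[\mathrm{ALG}]\le O(f)\cdot\mathrm{OPT}$. The algorithm is not given $s_\Delta$.*

This goes beyond earlier guarantees in three ways:

- Unlike the framework of [3], it requires only strict competitiveness of the given algorithm. The first coefficient does not depend on the problem, its size, or its diameter.
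- For trajectories, Antoniadis et al. [1] obtain cost $O(\min\{f\cdot\mathrm{OPT},\,\mathrm{OPT}+\eta\})$, where $\eta$ is the sum of the distances between predicted and optimal states. A single outlier can make $\eta$ arbitrarily large. In (2), the size of a mistake plays no role.
- The best bound of this form that we can derive from earlier work is $O(s^2)(\mathrm{OPT}|_S+f\cdot\mathrm{OPT}|_{\overline S})$, for a known $s\ge\max\{1,s_\Delta\}$. It follows by applying the $O(\ell^2)$-competitive combination of $\ell$ predictors [2] to copies of the given algorithm restarted at the last $s+1$ predicted steps. Theorem 1.1 improves the dependence on the error exponentially.

**Removing the Extra Factor.** An MTS is *ball-closed* if making a task infinite outside a closed ball gives another task of the family, whenever the result is finite somewhere.

**Theorem 1.2.** *If a ball-closed MTS has a strictly $f$-competitive algorithm from every start state, then it has a randomized algorithm with predicted steps that satisfies, for every solution* OPT,

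$$\mathbb E[\mathrm{ALG}]\le O(L^2)\cdot \mathrm{OPT}|_S+O(f)\cdot \mathrm{OPT}|_{\overline S}.$$

*One may take $f=O(\log^2 n)$ for arbitrary tasks on $n$ states, $f=N$ for chasing convex bodies in an $N$-dimensional normed space, and $f=O(w^2)$ for chasing sets of at most $w$ points in any metric space.*

For $n$-state systems the optimal worst-case ratio is $\Theta(\log^2 n)$ [8, 9], so this is exactly Equation (1).

**Lower Bounds.** The first coefficient is optimal, however large the second is allowed to be.

**Theorem 1.3.** *For every sufficiently large $s$ there is a finite ball-closed MTS with the following property. Suppose that a randomized algorithm satisfies $\mathbb E[\mathrm{ALG}]\le\alpha\cdot\mathrm{OPT}$ from every start state, whenever $S$ is a trajectory, $s_\Delta\le s$, and $\mathrm{OPT}|_{\overline S}=0$. Then $\alpha=\Omega(\log^2 s)$.*

In the second coefficient, the empty prediction shows that the term $f$ is necessary whenever $f$ is the optimal strict ratio. The term $\rho L$ is necessary as well, unless the prediction gives no asymptotic benefit.

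**Theorem 1.4.** *Let $\rho,m$ be positive integers with $\max\{\rho,m\}\le f\le\rho m$. There is a finite MTS with an $(O(f),4\rho)$-algorithm and the following property. If a randomized algorithm satisfies $\mathbb E[\mathrm{ALG}]\le\alpha\cdot\mathrm{OPT}|_S+\beta\cdot\mathrm{OPT}|_{\overline S}$ whenever $s_\Delta<2^m$, then $\alpha\ge f/12$ or $\beta\ge\rho m/12$.*

Take $\rho=f$, fix a large $m$, and let $f$ grow. It follows that no function $g$ makes $g(s_\Delta)\cdot\mathrm{OPT}|_S+O(f)\cdot\mathrm{OPT}|_{\overline S}$ achievable for all task systems.

**Long Inputs.** In a space of finite diameter $\Lambda$, errors need not accumulate over time. Cut the input into *phases*, ending each phase as soon as serving it costs at least $f^2\Lambda$ from every start state.

**Corollary 1.5.** *For an MTS of diameter $\Lambda$ with an $(f,\rho)$-algorithm, guarantee (2) is achievable with $s_\Delta$ replaced by the largest number of false positives in one phase.*

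### 1.2 Our Techniques: A Framework for Relaying Algorithms

Let $A$ be the given algorithm. If we knew which predicted steps were correct, we would take those steps and restart $A$ after each one. This would cost $\mathrm{OPT}|_S+O(f)\cdot\mathrm{OPT}|_{\overline S}$. Competing with this strategy online raises three difficulties.

- **The number of restarts is unbounded.** We follow the predictions blindly while doing so is cheap. When it becomes expensive, we revive the copies of $A$ started at the last $s_\Delta+1$ predicted steps. One of these steps is the most recent correct one. This produces only $\mathrm{poly}(s_\Delta)$ algorithms, which we call *experts*. The ideal strategy is approximated by a *relay*, which hands control from one expert to the next.
- **The overhead must be uneven.** Losing $L^2$ on the whole relay would give a second coefficient of $fL^2$. We lose $O(1)$ on the costs of the experts, $O(L)$ on their distances from their starting points, and $O(L^2)$ only on the distances between those starting points. This is done with a flow on a growing tree in which each expert keeps its own pendant edge.
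- **The error is unknown.** Trying its possible values in turn would lose a further factor. However, versions tuned for larger errors stay closer to $x_0$, so all versions can be merged at constant total loss.

**Related Work.** Our flow minimizes the power regularizer that Cosson and Massoulié [11] use for polylogarithmic collective tree exploration. The regularizer, the choice of its exponent, and its monotonicity properties appear in their work. We prove the facts we need, including a separate estimate for pendant edges that gives the three different overheads. Growing trees were used for layered graph traversal in [7, 4], and separate bounds for service and movement appear in [9]. Treating restarts of an algorithm as experts is familiar from adaptive regret [15]. Our two-way merging lemma is a form of the method of Blum and Burch [5].

The tracking and interval guarantees for task systems in [2, 5, 13] depend on the diameter, apart from the $O(\ell^2)$ bound above. Other recent prediction models for task systems include randomly corrupted guidance [12] and predicted dual solutions [10].

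## 2 The Framework

**Halting.** We allow intermediate algorithms to *halt* on seeing a task, in which case they serve neither it nor any later task. The halting time must depend only on the input, including the predictions. Such an algorithm is *$(B,r)$-bounded* if, on every input, its expected cost before halting is at most $B$, and its expected distance from $x_0$ is at most $r$ at every time before halting.

**Experts.** Experts $0,1,2,\dots$ appear online in this order. Expert $i$ appears at time $t_i$ with an *anchor* $z_i\in X$, both determined by the input so far. It is a randomized online algorithm, with finite expected costs, that stands at $z_i$ at time $t_i-1$ and serves all tasks from time $t_i$ on. Expert $0$ has $t_0=1$ and $z_0=x_0$.

Let $C_i(t)$ be the expected cost of expert $i$ through time $t$. Let $R_i(t)$ be the maximum, over times up to $t$, of its expected distance from $z_i$. Both are zero at time $t_i-1$.

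**Definition 2.1** (relay). A *relay* is a sequence of experts $0=i_1<\dots<i_m$. The $k$-th *leg* ends at time $T_k=t_{i_{k+1}}-1$ for $k<m$, and $T_m=T$. For a parameter $p$, the *price* of the relay is

$$\sum_{k=1}^m\big(C_{i_k}(T_k)+p\,R_{i_k}(T_k)\big)+p^2\sum_{k=1}^{m-1}d(z_{i_k},z_{i_{k+1}}).$$

**The Main Theorem.** The framework rests on the following result.

**Theorem 2.2.** *For every $p\ge2$ and $B>0$ there is an $(O(B),O(B/p))$-bounded algorithm that does not halt if at most $e^p$ experts appear and some relay has price at most $B$.*

Section 3 gives the algorithm, and Appendix A analyzes it. In Section 4 we build experts from the predictions and obtain the following consequence.

**Theorem 2.3.** *Consider an MTS with an $(f,\rho)$-algorithm. Let $p\ge4$ and $B>0$, and set $s=\lfloor e^{p/2}/5\rfloor$ and $\beta=f+\rho p+p^2$. There is an $(O(B),O(B/p))$-bounded algorithm that does not halt if some solution satisfies*

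$$s_\Delta\le s\qquad\text{and}\qquad p^2\cdot\mathrm{OPT}|_S+\beta\cdot\mathrm{OPT}|_{\overline S}\le B.\tag{3}$$

Appendix B removes the parameters $p$ and $B$, which proves Theorem 1.1. Theorem 1.2 and Corollary 1.5 are proved in Appendix C.

## 3 The Relay Algorithm

**The tree.** Set $\theta=e^{-p}$, $H=B/p^2$, and $D=2eH$. For each expert, define

$$h_i(t)=\theta H+\frac{C_i(t)}{p^2}+\frac{R_i(t)}{p}.$$

We maintain a rooted tree with positive edge lengths. Each admitted expert $i$ has an *inner node*, also called $i$. While the expert is *live*, it also has a *leaf*, joined to its inner node by a *pendant edge* of length $h_i$. Inner node $0$ is the root. The depth of a node is its distance from the root.

**The flow.** For a non-root node $u$, let $w_u$ be the length of the edge above it. Branches without a live expert are ignored. Among unit flows from the root to the leaves, let $x$ minimize the energy

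$$\sum_u w_u\,x_u^{1+1/p},$$

where $x_u$ is the flow entering $u$. The minimizer is unique by strict convexity. We denote the minimum by $F$. The leaf flows form a distribution over the live experts.

**Algorithm 1: Relay**

*Initialization.* Admit expert $0$ with a pendant edge of length $\theta H$, and follow it.

*Upon task $t$:*

1. If more than $e^p$ experts have appeared, halt.
2. *Insertion.* Process the new experts $i\neq0$ in order. Choose a live $j$ that minimizes $\mathrm{depth}(j)+w$, where $w=e\,h_j(t-1)+d(z_j,z_i)$. If $\mathrm{depth}(j)+w+\theta H\le D$, attach inner node $i$ to inner node $j$ by an edge of length $w$, and give it a pendant edge of length $\theta H$. Otherwise ignore expert $i$.
3. If no live $i$ has $\mathrm{depth}(i)+h_i(t)\le D$, halt.
4. *Growth.* For each live $i$ in turn, lengthen its pendant edge continuously from $h_i(t-1)$ to $h_i(t)$. If its leaf reaches depth $eD$, delete the leaf at that moment. The expert is then no longer live.
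5. Change the followed expert so that it is distributed according to the current flow. Move to that expert's state at time $t$.

**Changing experts.** Define *scaled lengths* by $\tilde w_u=p\,w_u$ on pendant edges and $\tilde w_u=w_u$ on all other edges. Line 5 uses an optimal coupling of the old and new distributions, under the scaled lengths of the tree just before Line 4. Its randomness is independent of that of the experts. The tree itself depends only on the input.

## 4 From Predictions to Experts

This section proves Theorem 2.3. Note that $s\ge1$, and set $\delta=B/s$.

**Preliminaries.** Discard predicted steps of infinite cost. List the others in order of time, breaking ties arbitrarily, as $\sigma_j=(\tau_j,u_j,v_j)$ for $j\ge1$. Write $|\sigma_j|$ for the cost of $\sigma_j$. Add a dummy step $\sigma_0$ of cost zero, with $\tau_0=0$ and $v_0=x_0$.

Let $A_j$ be a copy of the $(f,\rho)$-algorithm that stands at $v_j$ at time $\tau_j$ and serves the later tasks. Let $W_j(t)$ be the optimal cost of serving tasks $\tau_j+1,\dots,t$ from $v_j$.

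**The Algorithm.** At time $t$, let $j$ be the largest index with $\tau_j<t$, and define the *charge*

$$g_t=\begin{cases}\beta\,\big(W_j(t)-W_j(t-1)\big)&\text{if } S_t=\emptyset,\\ p^2\big(d(v_j,u_{j+1})+|\sigma_{j+1}|\big)&\text{if } |S_t|=1,\\ \infty&\text{if } |S_t|\ge2.\end{cases}$$

A *block* opens at time $a$ if $S_a\ne\emptyset$ and all earlier blocks closed before time $a$. It closes at the first time $b\ge a$ with $g_a+\dots+g_b>\delta$. If the last block never closes, we put $b=T+1$ for it. The blocks $[a,b]$ are disjoint, and every predicted step lies in one of them.

Expert $0$ is $A_0$. Each block creates the following experts.

- If $a<b$, a *follower* appears at time $a$. Its anchor is the endpoint of the unique step in $S_a$. At each time $t\in[a,b)$, it occupies the state of $A_j$ for the largest $j$ with $\tau_j\le t$. From time $b$ on, it stays with the last of these copies.
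- If the block closes, a *fallback* appears at time $b$ for each of the last $s+1$ indices $j$ with $\tau_j\le b$ (or for all of them, if there are fewer). Its anchor is $v_j$, and it occupies the state of $A_j$ at every time $t\ge b$.

We run the algorithm of Theorem 2.2 on these experts, with budget $42B$.

**Analysis.** Fix a solution OPT satisfying (3). Call a predicted step *true* if OPT uses it, and count $\sigma_0$ as true. For a true $\sigma_j$, let $U_j$ be the cost of OPT after time $\tau_j$ and before its next true step, or through time $T$ if there is none. Then $\sum_jU_j=\mathrm{OPT}|_{\overline S}$. Moreover,

$$W_j(t)\le U_j\quad\text{whenever $(\tau_j,t]$ contains no true step.}\tag{4}$$

**Lemma 4.1.** *There are at most $8s$ blocks and at most $e^p$ experts.*

*Proof.* Let *period $j$* be the interval $(\tau_j,\tau_{j+1}]$, where the last period ends at $T$. Call it *clean* if $\sigma_j$ is true and $\sigma_{j+1}$ is true or does not exist. At most $2s$ periods are not clean. A period meets at most two blocks, because only its last time can open a block. Also, at most $s$ times have $|S_t|\ge2$. Hence all but $5s$ blocks meet only clean periods and have only finite charges.

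In a clean period $j$, the charges at times with $S_t=\emptyset$ telescope to at most $\beta U_j$, by (4). If $\sigma_{j+1}$ exists, then $d(v_j,u_{j+1})\le U_j$. So the finite charges in all clean periods sum to at most

$$(\beta+p^2)\,\mathrm{OPT}|_{\overline S}+p^2\,\mathrm{OPT}|_S\le2B.$$

A closed block has charge greater than $\delta$, so there are at most $5s+2s+1\le8s$ blocks. The number of experts is at most $1+8s(s+2)\le25s^2\le e^p$. ∎

**Lemma 4.2.** *The follower of a block $[a,b]$ has $C(b-1)+p\,R(b-1)\le3\delta$. Its anchor is within distance $\delta/p^2$ of the endpoint of every predicted step in $[a,b)$.*

*Proof.* Let $\sigma_j,\dots,\sigma_k$ be the predicted steps in $[a,b)$. Their times are distinct. Put $V_l=W_l(\tau_{l+1}-1)$ for $j\le l<k$, and $V_k=W_k(b-1)$. Since the block has not closed by time $b-1$,

$$\sum_{l=j}^k\Big(\beta V_l+p^2\big(d(v_{l-1},u_l)+|\sigma_l|\big)\Big)=\sum_{t=a}^{b-1}g_t\le\delta.$$

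This gives $d(v_j,v_l)\le\delta/p^2$ for all $l$ in this range.

The follower pays at most $|\sigma_j|$ at time $a$. In expectation, it pays at most $fV_l$ while imitating $A_l$, and at most $\rho V_l+d(v_l,u_{l+1})+|\sigma_{l+1}|$ at time $\tau_{l+1}$, for $l<k$. Thus $C(b-1)\le\delta$. Finally, $R(b-1)\le\delta/p^2+\rho\max_lV_l\le2\delta/p$, since $\beta\ge\rho p$. ∎

**Lemma 4.3.** *Some relay has price at most $42B$.*

*Proof.* Start with expert $0$, which we regard as a fallback for $\sigma_0$. Then process the blocks $[a,b]$ in order.

- If $[a,b)$ contains a true step, append the follower.
- If the block closes and $[a,b]$ contains a true step, append the fallback for the last true step in $[a,b]$.

This fallback exists, because all steps listed after that true step up to time $b$ are false, and there are at most $s$ of them.

The leg of a follower ends at time $b-1$. By Lemmas 4.1 and 4.2, these legs contribute at most $8s\cdot3\delta=24B$.

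The leg of a fallback for $\sigma_j$ ends before the next true step. By (4) and the triangle inequality, it has $C\le|\sigma_j|+fU_j$ and $R\le\rho U_j$. The fallbacks in the relay belong to distinct true steps, so their legs contribute at most $\mathrm{OPT}|_S+(f+\rho p)\,\mathrm{OPT}|_{\overline S}\le B$.

It remains to bound the distances between anchors. Replace the anchor of each follower by the endpoint of a true step in its interval $[a,b)$. This moves it by at most $\delta/p^2$. The resulting points are visited by OPT in order. Hence the last sum in the price contributes at most $p^2\,\mathrm{OPT}+2\cdot8s\cdot\delta\le17B$. ∎

*Proof of Theorem 2.3.* The algorithm is $(O(B),O(B/p))$-bounded by Theorem 2.2. If (3) holds, Lemmas 4.1 and 4.3 show that it does not halt. ∎

## 5 Lower Bounds

**The Predicted Part.** We use the main construction of Bubeck, Coester, and Rabani [8]. For every large $n$, it gives a connected unweighted graph on at most $n$ vertices whose shortest-path metric has the following property: every randomized algorithm for set requests has competitive ratio $\Omega(\log^2 n)$, even with an arbitrary additive constant.

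*Proof of Theorem 1.3.* Take this graph for $n=\lfloor s^{1/5}\rfloor$, and allow all nonempty set requests. Distances are integers smaller than $n$.

We first obtain a strictly $\alpha$-competitive algorithm, without predictions, for inputs of at most $n^2$ requests. Before each request, insert at most $n^2$ requests for the whole space. During these, let the predicted trajectory follow an Euler tour of the complete directed graph on $X$. At the original request, let it move to any requested point. An optimal solution can make each of its moves at the moment the tour makes that move, and stand still otherwise. Then $\mathrm{OPT}|_{\overline S}=0$ and $s_\Delta\le n^2(n^2+1)\le s$, so the assumed guarantee applies.

Now consider an input of any length, with optimum $W$. Let $\omega_t(x)$ be the least cost of serving the first $t$ requests and then moving to $x$. Let $K_t$ be the set of points $x$ such that no $y\ne x$ has $\omega_t(x)=\omega_t(y)+d(y,x)$. Then $K_0=\{x_0\}$, and $K_t$ is contained in request $t$. For each $x\in K_t$, some $y\in K_{t-1}$ satisfies

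$$\omega_t(x)=\omega_{t-1}(x)=\omega_{t-1}(y)+d(y,x).$$

Tracing back from a minimizer of $\omega_T$ shows that the requests $K_1,\dots,K_T$ also have optimum $W$. It suffices to serve these requests, and we may skip $K_t$ whenever $\omega_t=\omega_{t-1}$.

Each remaining request raises the integer $\sum_x\omega_t(x)$, which never exceeds $n(W+n)$. The remaining requests therefore form at most $W/n+2$ consecutive groups of at most $n^2$ requests each. Serve each group with a fresh copy of the algorithm above, started from the current state. Changing the start state raises the optimum of a group by at most $n$. The total expected cost is thus at most $\alpha(2W+2n)$. Hence $\alpha=\Omega(\log^2n)=\Omega(\log^2 s)$. ∎

**The Unpredicted Part.** The next construction forces an online algorithm to retreat far from the optimum, which makes it expensive to change between predicted options.

*Proof of Theorem 1.4.* Let $\lambda=\rho m/f$, so that $1\le\lambda\le\rho$. The metric is a tree with center $x_0$ and one *branch* for each $a\in\{0,1\}^m$. Branch $a$ consists of:

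- a *gate*, joined to $x_0$ by an edge of length $\lambda$;
- a *shelter*, joined to the gate by an edge of length $\rho$;
- a *probe* $(a,b)$ for each $b\in\{0,1\}^{\rho m}$, joined to the gate by an edge of length $1$.

The diameter is at most $4\rho$. The allowed requests are the whole space, and the nonempty sets that omit $x_0$ and contain the shelter of every branch they meet.

*An algorithm without predictions.* Stay at the start state until a request excludes it. From then on the optimum $W$ is at least $1$, so the distance condition holds with parameter $4\rho$. If the start state lies in a branch, use the shelter of that branch for as long as it is requested. This costs at most $2\rho\le 2fW$.

Once that shelter is excluded, or once the start state $x_0$ is excluded, we have $W\ge\lambda$. Now run the standard phase algorithm [6] on the shelters. It holds a uniformly random shelter among those contained in all requests of the current phase, and resamples when its shelter is excluded. A new phase starts when none would remain. A phase costs $O(\rho m)$ in expectation. Between the first requests of two consecutive phases, every solution changes branch, at cost at least $2\lambda$. With $k\ge1$ phases we therefore have $W\ge\lambda k$, and the cost is $O(\rho mk)=O(f)W$.

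*The hard input.* Choose $a^*$ and $b^*$ uniformly at random. At time $1$, request the whole space and predict all $2^m$ steps from $x_0$ to a gate. Nothing else is predicted. At time $2$, request all shelters and probes. Then play $m$ rounds. Each round reveals $\rho$ new bits of $b^*$, one at a time, followed by one new bit of $a^*$. After each bit, request all shelters and probes consistent with the bits revealed so far.

Let OPT move to gate $a^*$ at time $1$ and to probe $(a^*,b^*)$ at time $2$. It has $\mathrm{OPT}|_S=\lambda$, $\mathrm{OPT}|_{\overline S}=1$, and $s_\Delta=2^m-1$.

In each round, one of the following events has probability at least $1/3$.

1. The algorithm is at a probe before each of the $\rho$ bits of $b^*$.
2. It is at a shelter before the bit of $a^*$.
3. It moves from a shelter to a probe during the round.

Given the past, a bit of $b^*$ excludes the current probe with probability $1/2$, which forces a cost of at least $1$. Likewise, a bit of $a^*$ excludes the current shelter with probability $1/2$, which forces a cost of at least $\rho$. The third event itself costs at least $\rho$. In all three cases, the expected cost of the round is at least $\rho/6$. Hence $\alpha\lambda+\beta\ge\rho m/6$, which proves the theorem. ∎

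**Deterministic Algorithms.** Randomization is necessary for a polylogarithmic first coefficient. Start at the center of a unit star with $s+1$ leaves, request the set of all leaves, and predict every step to a leaf. Then remove the algorithm's current leaf from the request $s$ times. A deterministic algorithm pays at least $s$, while $\mathrm{OPT}|_S=1$, $\mathrm{OPT}|_{\overline S}=0$, and $s_\Delta=s$.

## 6 Discussion

For task systems with predicted steps, competitiveness alone yields a discrete-smoothness guarantee, with optimal general coefficients $\Theta(L^2)$ and $\Theta(f+\rho L)$. Our lower bounds concern the worst system with the given parameters, so a particular problem may admit better coefficients.

Our items are steps between complete states. The results therefore do not imply those of [3], where items are individual facilities or sets. It remains open what can be achieved when a prediction describes only part of a state, such as the moves of one server. It also remains open whether the reduction can be made efficient for large state spaces, since it evaluates offline optima and expectations over the given algorithm.

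## References

[1] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, and B. Simon. Online metric algorithms with untrusted predictions. In *ICML*, 2020.

[2] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, and B. Simon. Mixing predictions for online metric algorithms. In *ICML*, 2023.

[3] Y. Azar, D. Panigrahi, and N. Touitou. Discrete-smoothness in online algorithms with predictions. In *NeurIPS*, 2023.

[4] X. Bai, C. Coester, and R. Cosson. Unweighted layered graph traversal: Passing a crown via entropy maximization. In *SODA*, 2025.

[5] A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39(1), 2000.

[6] A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *J. ACM*, 39(4), 1992.

[7] S. Bubeck, C. Coester, and Y. Rabani. Shortest paths without a map, but with an entropic regularizer. In *FOCS*, 2022.

[8] S. Bubeck, C. Coester, and Y. Rabani. The randomized $k$-server conjecture is false! In *STOC*, 2023. arXiv:2211.05753.

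[9] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. *SIAM J. Comput.*, 50(3), 2021.

[10] C. Coester, A. Tudose, and A. Turoczy. Learning-augmented online minimization with dual predictions. arXiv:2606.05380, 2026.

[11] R. Cosson and L. Massoulié. Polylogarithmic collective tree exploration. arXiv:2609.26789, 2026.

[12] J. Dallot, Y. Emek, Y. Gil, M. Pacut, and S. Schmid. Online algorithms with unreliable guidance. arXiv:2602.20706, 2026.

[13] A. Daniely and Y. Mansour. Competitive ratio vs regret minimization: Achieving the best of both worlds. In *ALT*, 2019.

[14] Y. Emek, P. Fraigniaud, A. Korman, and A. Rosén. On the additive constant of the $k$-server work function algorithm. *Inf. Process. Lett.*, 110(24), 2010.

[15] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In *ICML*, 2009.

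[16] M. Sellke. Chasing convex bodies optimally. In *SODA*, 2020.

## A Analysis of Algorithm 1

**Properties of the Flow.** Let $o$ denote the root. For a node $v$ and a descendant $u$, write $(v,u]$ for the nodes on the path from $v$ to $u$, excluding $v$. The signs in part (b) below also appear in [11, Lemma 3.1].

**Lemma A.1.** *Fix a leaf $\ell$, and let primes denote derivatives with respect to $w_\ell$.*

*(a) For an ancestor $v$ of $\ell$, the quantity $\pi_v=\sum_{u\in(v,\ell]}w_ux_u^{1/p}$ is the same for all leaves below $v$. Moreover, $\pi_o=F$.*

*(b) $F'=x_\ell^{1+1/p}$. We have $x_u'\le0$ for $u\in(o,\ell]$, and $x_u'\ge0$ for all other $u$.*

*(c) $w_\ell|x_\ell'|\le p\,x_\ell$, and $\sum_{u\in(o,\ell]}w_u|x_u'|\le p\,x_\ell\ln(1/x_\ell)$.*

*(d) If there is another leaf, removing $\ell$ does not decrease the flow to any other leaf. It multiplies $F$ by a factor between $1$ and $(1-x_\ell)^{-2}$.*

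*Proof.* Let $F_v$ be the minimum energy of a unit flow from $v$ to the leaves below it, with $F_v=0$ at a leaf. For a child $c$ of $v$, put $G_c=w_c+F_c$ and $q_c=x_c/x_v$, where $x_o=1$. By homogeneity, $(q_c)$ minimizes $\sum_cq_c^{1+1/p}G_c$ over probability vectors. Therefore

$$F_v^{-p}=\sum_cG_c^{-p},\qquad q_c=(F_v/G_c)^p.\tag{5}$$

This gives $x_v^{1/p}F_v=x_c^{1/p}(w_c+F_c)$. Iterating down to a leaf proves (a), with $\pi_v=x_v^{1/p}F_v=x_c^{1/p}G_c$.

By (5), $\partial F_v/\partial G_c=q_c^{1+1/p}$. The chain rule gives $F'=x_\ell^{1+1/p}$ and, for $c\in(o,\ell]$,

$$G_c'=(x_\ell/x_c)^{1+1/p}\le x_\ell/x_c,\qquad(\ln q_c)'=-p(1-q_c)\,G_c'/G_c.\tag{6}$$

So the flows on the path to $\ell$ are nonincreasing. For a proper ancestor $v$ of $\ell$, it follows that $\pi_v=F-\sum_{u\in(o,v]}w_ux_u^{1/p}$ is nondecreasing. If $c$ is a child of $v$ off the path, then $G_c$ is fixed, so $x_c=(\pi_v/G_c)^p$ is nondecreasing. The flows below $c$ are fixed multiples of $x_c$. This proves (b).

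Taking $v$ to be the parent of $\ell$ shows that $w_\ell x_\ell^{1/p}$ is nondecreasing, which is the first claim of (c). For the second claim, (a) gives, for $c\in(o,\ell]$,

$$G_c=\sum_{u\in\{c\}\cup(c,\ell]}w_u(x_u/x_c)^{1/p}\ \ge\ \frac1{x_c}\sum_{u\in\{c\}\cup(c,\ell]}w_ux_u.$$

Using $x_u=\prod_{c\in(o,u]}q_c$ and (6), and exchanging the order of summation,

$$\sum_{u\in(o,\ell]}w_u|x_u'|\le p\sum_{c\in(o,\ell]}(1-q_c)\,x_cG_c'\le p\,x_\ell\sum_{c\in(o,\ell]}\ln\frac1{q_c}=p\,x_\ell\ln\frac1{x_\ell}.$$

Finally, as $w_\ell\to\infty$, recursion (5) converges to the recursion for the tree without $\ell$. So (b) gives the monotonicity claims in (d). Removing the flow to $\ell$ and rescaling by $1/(1-x_\ell)$ gives a unit flow of energy at most $F/(1-x_\ell)^2$. ∎

**Halting.** We next show that the algorithm continues as long as a cheap relay exists.

**Lemma A.2.** *If at most $e^p$ experts appear and some relay has price at most $B$, then Algorithm 1 does not halt.*

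*Proof.* The relay has $m\le e^p$ legs, so

$$\sum_{k\le m}e\,h_{i_k}(T_k)+\sum_{k<m}d(z_{i_k},z_{i_{k+1}})\le e(m\theta H+H)\le D.\tag{7}$$

We claim that $i_k$ is admitted, with depth at most $\sum_{l<k}\big(e\,h_{i_l}(T_l)+d(z_{i_l},z_{i_{l+1}})\big)$. This holds for $k=1$. If it holds for $k$, then by (7) the leaf of $i_k$ has depth at most $D$ through time $T_k$. So Line 3 does not halt during this leg, and $i_k$ is an available parent when $i_{k+1}$ appears. Together with (7), this gives the claim for $k+1$. ∎

**Bounding the Cost.** Now fix any input, and consider the tasks served before halting. At every moment, some leaf has depth at most $D$, so $F\le D$. Every leaf has depth at most $eD$, and hence scaled depth at most $epD$. Call an insertion or a deletion an *event*. There are at most $1/\theta$ events of each kind, and the total growth of all pendant edges is at most $eD/\theta$.

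**Lemma A.3.** *Each event changes the leaf distribution by at most $\theta$ in total variation. The total increase of $F$ over all executions of Line 4 is at most $3D$.*

*Proof.* Let $\ell$ be the leaf involved in an event, and consider the tree that contains it. If $\ell$ is deleted, Lemma A.1(a) gives $eD\,x_\ell^{1/p}\le F\le D$. If $\ell$ is inserted below $j$, it gives $e\,h_j\,x_\ell^{1/p}\le\pi_j\le h_j$, where the last inequality uses the leaf of $j$. In both cases $x_\ell\le\theta$. Lemma A.1(d) now proves the first claim.

By the same lemma, an insertion lowers $F$ by at most $2\theta D$, and nothing else lowers $F$. The total decrease is thus at most $2D$. Since $0\le F\le D$, the total increase is at most $3D$. ∎

We will use two inequalities for $0<y\le1$. Both follow by treating $y\ge\theta$ and $y<\theta$ separately:

$$y\le e\,y^{1+1/p}+\theta,\qquad y\ln(1/y)\le p\,\big(e\,y^{1+1/p}+\theta\big).\tag{8}$$

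If the algorithm follows $i$ at time $t-1$ and $j$ at time $t$, its cost at time $t$ is at most the sum of two terms. The *switching cost* is the distance between the states of $i$ and $j$ at time $t-1$. The *following cost* is the cost of $j$ at time $t$.

**Lemma A.4.** *The total expected following cost is at most $4e\,p^2D$.*

*Proof.* Let $y_i$ be the flow to the leaf of a live expert $i$ at the end of time $t$, and let $\Delta_i=h_i(t)-h_i(t-1)$. By (8), the expected following cost at time $t$ is at most

$$p^2\sum_iy_i\Delta_i\le p^2\Big(e\sum_iy_i^{1+1/p}\Delta_i+\theta\sum_i\Delta_i\Big).$$

The final flow is also feasible in the tree before Line 4, where its energy is smaller by exactly $\sum_iy_i^{1+1/p}\Delta_i$. So this sum is at most the increase of $F$ during Line 4. Summing over $t$ and using Lemma A.3 gives $p^2(3eD+eD)$. ∎

**Lemma A.5.** *The total expected switching cost is $O(p^2D)$.*

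*Proof.* Before Line 4, the scaled distance between the leaves of $i\ne j$ is at least

$$R_i(t-1)+d(z_i,z_j)+R_j(t-1).$$

This bounds the expected distance between their states at time $t-1$. An optimal coupling on a tree costs $\sum_u\tilde w_u|x_u^{\mathrm{new}}-x_u^{\mathrm{old}}|$. Lengths only grow, so by the triangle inequality it suffices to add the transport costs of all events to the integral of $\sum_u\tilde w_u|x_u'|$ over all growth.

By Lemma A.3, the events contribute at most $(2/\theta)\cdot\theta\cdot2epD=4epD$.

Let $\Psi=\sum_u\tilde w_ux_u$. This is the expected scaled depth of a leaf, so $0\le\Psi\le epD$, and an event changes it by at most $\theta epD$. Hence the integral of $\Psi'$ over all growth is at most $3epD$. While the pendant edge of $\ell$ grows, Lemma A.1(b,c) and (8) give

$$\begin{aligned}\sum_u\tilde w_u|x_u'|&=\sum_u\tilde w_ux_u'+2\sum_{u\in(o,\ell]}\tilde w_u|x_u'|\\&\le\Psi'+2\big(p^2x_\ell+p\,x_\ell\ln(1/x_\ell)\big)\\&\le\Psi'+4p^2(eF'+\theta).\end{aligned}$$

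The integral is therefore at most $3epD+4p^2(3eD+eD)=O(p^2D)$. ∎

*Proof of Theorem 2.2.* By Lemmas A.4 and A.5, the expected cost is $O(p^2D)=O(B)$. The expected distance of a live expert from $x_0$ is at most the scaled depth of its leaf, which is at most $epD=O(B/p)$. Lemma A.2 gives the claim about halting. ∎

## B Proof of Theorem 1.1: Removing the Parameters

For an algorithm $P$ that may halt, let $P(t)$ be its expected cost through time $t$. We set $P(t)=\infty$ if it halts at or before time $t$. The next lemma is a version of the method of [5].

**Lemma B.1.** *Let $P$ and $Q$ stay within expected distance $r$ of $x_0$ until they halt, and let $0<\varepsilon\le1$. There is an algorithm $M$ with the same distance bound that halts only when both have halted, and satisfies*

$$M(t)\le(1+\varepsilon)\min\{P(t),Q(t)\}+3r/\varepsilon.$$

*Proof.* Put $\eta=\varepsilon/(2r)$, $Z_t=(e^{-\eta P(t)}+e^{-\eta Q(t)})/2$, and $\Phi_t=-\eta^{-1}\ln Z_t$. At time $t$, follow $J\in\{P,Q\}$ with probability $y_t^J=e^{-\eta J(t)}/(2Z_t)$. Use independent randomness, and switch with the least possible probability.

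Summing over the algorithms that have not halted, Jensen's inequality gives

$$\frac{Z_{t-1}}{Z_t}\ge\sum_Jy_t^Je^{\eta(J(t)-J(t-1))}\ge\exp\Big(\eta\sum_Jy_t^J\big(J(t)-J(t-1)\big)\Big).$$

So the expected following cost at time $t$ is at most $\Phi_t-\Phi_{t-1}$. Also, $y_{t-1}^J\ge y_t^JZ_t/Z_{t-1}$. Hence the probability of a switch is at most $1-Z_t/Z_{t-1}\le\eta(\Phi_t-\Phi_{t-1})$. A switch has expected cost at most $2r$, so $M(t)\le(1+\varepsilon)\Phi_t$. The lemma follows from $\Phi_t\le\min\{P(t),Q(t)\}+\eta^{-1}\ln2$. ∎

*Proof of Theorem 1.1.* First fix $B>0$, and let $I=\max\{2,\lceil\log_2\sqrt f\rceil\}$. Let $P_1$ be the given algorithm, halted as soon as $fW_0(t)>B$. For $2\le i\le I$, let $P_i$ be the algorithm of Theorem 2.3 with $p=2^i$. For an absolute constant $\kappa$, each $P_i$ is $(\kappa B,\kappa B2^{-i})$-bounded.

Set $M_I=P_I$. For $i=I-1,\dots,1$, obtain $M_i$ by applying Lemma B.1 to $P_i$ and $M_{i+1}$, with $r=\kappa B2^{-i}$ and $\varepsilon=2^{-i/2}$. Write $M^B$ for $M_1$. It halts only when every $P_i$ has halted. Until then, it stays within expected distance $O(B)$ of $x_0$, and its expected cost is at most

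$$\prod_{i\ge1}(1+2^{-i/2})\cdot\Big(\kappa B+3\kappa B\sum_{i\ge1}2^{-i/2}\Big)=O(B).$$

Now fix a solution OPT of finite cost. Let $p\ge4$ be the least power of two with $\lfloor e^{p/2}/5\rfloor\ge s_\Delta$. Then $p=O(L)$. Put

$$B^*=\min\big\{f\cdot\mathrm{OPT},\ \ p^2\,\mathrm{OPT}|_S+(2f+\rho p)\,\mathrm{OPT}|_{\overline S}\big\}.$$

We claim that $M^B$ does not halt when $B\ge B^*$. If $B\ge f\cdot\mathrm{OPT}$, then $P_1$ does not halt. Otherwise, the second expression in the minimum is at most $B$ and is smaller than the first, which forces $p^2<f$. So $p=2^i$ for some $i\le I$, and (3) holds. Thus $P_i$ does not halt.

The final algorithm stays at $x_0$ while $W_0(t)=0$. This is free, since the given algorithm has cost zero on such a prefix. When $W_0(t)$ first becomes positive, set $B=W_0(t)$, which is at most $B^*$. Follow $M^B$, simulated from time $1$. Whenever it halts, double $B$ until the new simulation serves the current task, and move to its state. Each value of $B$ accounts for expected cost $O(B)$, including this move, and no value exceeds $2B^*$. The total is $O(B^*)$, which proves both guarantees. ∎

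## C Proofs of Theorem 1.2 and Corollary 1.5

*Proof of Theorem 1.2.* By Theorem 1.1, it suffices to construct an $(O(f),2)$-algorithm. Indeed, if $L\le f$ then $f+2L=O(f)$, and otherwise the bound $O(f)\cdot\mathrm{OPT}$ implies the claim.

Let $z$ be the start state, and let $W(t)$ be the optimum through time $t$. Stay at $z$ while $W(t)=0$. Afterwards, let $r$ be the least integer power of two greater than $W(t)$. Follow the given algorithm, simulated from time $1$ on the tasks restricted to the ball of radius $r$ around $z$. Every solution of cost less than $r$ stays in this ball, so the restricted input is valid and has optimum $W(t)$. Each value of $r$ costs at most $(f+2)r$ in expectation, including the change of simulation. The total is $O(f)W(T)$, and the distance from $z$ at time $t$ is at most $r\le2W(t)$.

The three listed problems are ball-closed. Convex body chasing in an $N$-dimensional normed space has a strictly $N$-competitive algorithm [16]. Arbitrary tasks on $n$ states have an $O(\log^2n)$-competitive algorithm [9], and requests of at most $w$ points have an $O(w^2)$-competitive algorithm [7]. In the last two cases, any additive constant can be removed by returning to the start, an idea used for $k$-server in [14].

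To see this, suppose that the excess $\mathbb E[\mathrm{cost}]-f\cdot(\text{optimum})$ from $z$ is bounded above. Among inputs ending with the request $\{z\}$, choose one whose excess is within $\varepsilon$ of the supremum. Appending an input of optimum $W$, followed by $\{z\}$, raises the optimum by at most $2W$. So after simulating the chosen prefix, the algorithm serves any input of optimum $W$ at expected cost at most $2fW+\varepsilon$. In both problems, standing still is free while the optimum is zero. We may therefore wait, and take $\varepsilon$ to be the first positive value of the optimum. This gives strict ratio $2f+1$. ∎

*Proof of Corollary 1.5.* Restart the algorithm of Theorem 1.1 from $x_0$ in each phase. Each restart adds at most $\Lambda$ to the movement cost. At the first time of every phase after the first, redirect all predicted steps to start at $x_0$, and do the same to the step of OPT. This adds at most $\Lambda$ to the cost of that step. It does not increase the number of false positives, and a predicted step of OPT remains predicted.

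Define $L$ using the largest number of false positives in a phase. If $L^2\le f$, apply (2) to each phase. The first coefficient is then at most a constant times the second, so a step that becomes predicted does no harm. If $L^2>f$, apply the $O(f)$-competitive guarantee to each phase instead. In both cases, each phase after the first adds $O(f^2\Lambda)$ to the claimed bound. OPT pays at least $f^2\Lambda$ in the preceding phase, so these additions total $O(\mathrm{OPT})$. ∎
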